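# Optimal Approximation of Keyword Bids in Broad Match Auctions with Bounded Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

A broad match bid on a keyword buys profitable and unprofitable queries together. Suppose that each query is matched by at most $d$ keywords. Even-Dar, Mansour, Mirrokni, Muthukrishnan and Nadav gave a $1/6$-approximation of the advertiser's profit when $d=2$ and the optimal bid costs at most a quarter of its value.

We measure algorithms against $U_r$, the largest profit of a bid whose cost is at most $r$ times its value. Under their assumption, $U_{1/4}$ is the optimal profit. For every fixed $d\ge2$, rational $r\in(0,1)$ and $\varepsilon>0$, we give a deterministic polynomial-time algorithm for broad match bidding that earns at least $(\rho_d(r)-\varepsilon)U_r$. Here $\rho_d(r)$ is the integrality ratio of an explicit semidefinite program. Using the recently announced Unique Games Theorem, we show that earning $(\rho_d(r)+\varepsilon)U_r$ is NP-hard. The number of distinct prices is unrestricted, and the guarantee has no additive error.

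We have no closed form for $\rho_d(r)$. We prove that $2/3\le\rho_2(1/4)\le11/12$, and that $\rho_d(r)=\max\{0,1-dr/4\}+o(1)$ as $d\to\infty$.

**Keywords:** sponsored search, broad match, semidefinite programming, hardness of approximation

## 1. Introduction

In sponsored search, users type queries, advertisers bid on keywords, and the search engine decides which keywords apply to which queries. Under *broad match*, one keyword applies to many queries. A shop that bids on "espresso machine" reaches users who search for "buy espresso machine", but it also pays for clicks on "espresso machine manual". The two queries come as a bundle, and the bundles of different keywords overlap.

Even-Dar et al. [4] formalized the advertiser's problem. In their *keyword language*, where only designated keywords can carry bids, the optimal profit is hard to approximate within any reasonable factor. They therefore considered instances in which each query depends on at most $d$ keywords and the optimal bid costs at most a fraction $r$ of its value. They obtained a $1/6$-approximation for $d=2$ and $r=1/4$. They also stated that every constant $d$ admits some constant factor when $r$ is small enough.

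We ask for the best possible factor for each $d$ and $r$. Our benchmark is $U_r$, the best profit among bids whose cost is at most $r$ times their value. It is defined on every instance, and it equals the optimum on the instances of [4]. Our contributions are the following.

1. **An optimal algorithm for every $d$ and $r$.** For fixed $d\ge2$, rational $r\in(0,1)$ and $\varepsilon>0$, we compute in polynomial time a bid with profit at least $(\rho_d(r)-\varepsilon)U_r$ (Theorem 3.5). Given the Unique Games Theorem [14], the factor $\rho_d(r)+\varepsilon$ is NP-hard to achieve (Theorem 3.1). The constant $\rho_d(r)$ is defined in (2), and it can be computed to any accuracy.

2. **Explicit bounds.** We show that $\rho_d(r)\ge(1-dr)/(1-r)$. For $d=2$ and $r=1/4$ the optimal factor lies between $2/3$ and $11/12$. For large $d$ it is within $O((\log d)^{-1/3})$ of $\max\{0,1-dr/4\}$ (Theorem 4.3).

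Two qualifications apply. First, the results concern broad match bids, with or without additional exact match bids. If each keyword must choose between the two match types, as in the integer program of [4], we guarantee half the factor, which is $1/3$ in place of $1/6$. Second, the exact hardness result is for the benchmark $U_r$. For algorithms that need only work when an *optimal* bid has cost ratio at most $r$, we prove a matching bound only as $d\to\infty$.

Profit is a difference of two coverage functions, and differences of submodular functions are inapproximable in general [9]. Guarantees are known when the cost has low curvature [15] or is additive. For a monotone submodular value $f$ and an additive cost $c$, Jin et al. [10] achieve $f-c-c\ln(f/c)$, evaluated at the optimum. Charging every keyword for all the queries it wins makes our cost additive at the loss of a factor $d$. Their bound then gives about $0.20$ for $d=2$ and $r=1/4$.

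The closest work in technique is Raghavendra's theory of constraint satisfaction [17], together with the rounding of Raghavendra and Steurer [18]. Our hardness proof is Raghavendra's reduction, with gains and losses tracked separately. The rounding of [18] does not suffice here, for two reasons.

- It needs a fixed alphabet, whereas bids range over arbitrarily many prices. Grouping each keyword's bids into a few levels destroys the property that a query has one price for all its keywords. We use a Ramsey-type argument to show that this does not worsen the integrality ratio. (Unbounded ordered domains also arise for ordering constraints [5].)
- Its error is a small fraction of the total weight of the instance, which may be far larger than $U_r$. We remove this error by rounding amplified copies of the relaxed solution at all scales.

## 2. Model

**The advertiser.** There is a set $S$ of keywords and a set $Q$ of queries. A query $q$ has a value per click $v(q)\ge0$, a price per click $c(q)>0$, and an expected number of clicks $n(q)\ge0$. Its *weight* is $w(q)=(v(q)-c(q))n(q)$. Any real weights can occur with any prices.

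**The auction.** Query $q$ can be won through a set $D(q)\subseteq S$ of at most $d$ keywords. A bid $b:S\to\mathbb R_{\ge0}$ wins $q$ if $b(s)\ge c(q)$ for some $s\in D(q)$. Rounding down, we may assume that bids lie in $A=\{0\}\cup\{c(q):q\in Q\}$. In [4] every keyword is also a query. Our constructions take that form if each keyword is added as a query with no clicks and the highest price.

**Profit.** Let $V(b)$ and $C(b)$ be the sums of $v(q)n(q)$ and of $c(q)n(q)$ over the queries won. The profit is $U(b)=V(b)-C(b)$, and
$$U^*=\max_bU(b),\qquad U_r=\max\{U(b):C(b)\le rV(b)\}.$$
Write $x_+=\max\{x,0\}$. The *gain* $G(b)$ and the *loss* $L(b)$ are the sums of $w(q)_+$ and of $(-w(q))_+$ over the queries won. Then $U=G-L$ and $V-G=C-L\ge0$. In particular, $C\le rV$ implies $L\le rG$.

**Exact match.** Suppose that a keyword $s$ may also carry an exact bid, which wins only the query $s$. This is useless if $w(s)\le0$. If $w(s)>0$, replace $D(s)$ by one new keyword that stands for the exact bid. This does not decrease $U_r$, and every bid translates back with no less profit, so our guarantees carry over. If no keyword may carry both kinds of bid, keep either all the broad bids or all the exact bids. One of the two earns at least half the profit.

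## 3. Bidding in the keyword language

Fix $d\ge2$ and a rational $r\in(0,1)$. We use the basic semidefinite relaxation [17]. A *pseudo-bid* $\mu$ consists of:

- a distribution $\mu_s$ on $A$ for each keyword $s$;
- a distribution $\mu_q$ on $A^{D(q)}$ with marginals $\mu_s$, for each query $q$;
- linear maps $J_s$ from $\mathbb R^A$ to a common Euclidean space, all sending the constant function $1$ to the same unit vector.

Whenever $s=s'$ or $s,s'\in D(q)$, we require
$$\langle J_sf,J_{s'}f'\rangle=\mathbb E\,[f(b(s))f'(b(s'))]\qquad\text{for all }f,f'\in\mathbb R^A,\tag{1}$$
where the expectation is under $\mu_s$ or $\mu_q$ respectively. These conditions form a semidefinite program of polynomial size, and every bid gives a solution.

Let $y_q$ be the probability under $\mu_q$ that $q$ is won. Put $G(\mu)=\sum_qw(q)_+y_q$ and $L(\mu)=\sum_q(-w(q))_+y_q$. Define
$$\rho_d(r)=\inf\frac{U^*}{G(\mu)-L(\mu)},\tag{2}$$
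where the infimum is over all instances and pseudo-bids with $G(\mu)>0$ and $L(\mu)\le rG(\mu)$.

We first show that this factor cannot be beaten. We use two known results.

**Unique Games Theorem** (conjectured by Khot [11], proved in the preprint [14]). A unique game is a bipartite graph with a permutation $\pi_e$ of $[R]$ on each edge $e=(u,u')$. A labeling $\ell$ satisfies $e$ if $\pi_e(\ell(u'))=\ell(u)$. For every $\eta\in(0,1/2)$ there is an $R$ for which it is NP-hard to distinguish games where some labeling satisfies a $1-\eta$ fraction of the edges from games where none satisfies more than an $\eta$ fraction.

**Invariance principle** [8, 13]. Fix a finite probability space $\Omega$, numbers $\zeta,\xi\in(0,1)$, and a Lipschitz function $\Psi:\mathbb R^k\to\mathbb R$. Let $T$ be the noise operator that resamples each coordinate with probability $\zeta$. Let $\mathrm{Inf}_i(f)$ be the expected variance of $f$ in coordinate $i$. There is a $\tau>0$, independent of $R$, with the following property. Suppose that $f_1,\dots,f_k:\Omega^R\to[0,1]$ satisfy $\mathrm{Inf}_i(Tf_j)\le\tau$ for all $i,j$. In the multilinear expansions of the $Tf_j$, replace the mean-zero functions of each coordinate by centered Gaussians with the same covariances, independently across coordinates. Then $\mathbb E\,\Psi(Tf_1,\dots,Tf_k)$ changes by at most $\xi$.

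**Theorem 3.1.** *Given the Unique Games Theorem, for every $\varepsilon>0$ it is NP-hard to find a bid with profit at least $(\rho_d(r)+\varepsilon)U_r$.*

*Proof.* Fix an instance $I_0$ with optimum $U_0$, and a pseudo-bid with gain $G_0$ and loss $L_0\le rG_0$, such that
$$U_0<(\rho_d(r)+\varepsilon)(G_0-L_0).\tag{3}$$
By adding an isolated query with tiny positive weight and $y_q=1$, we may assume $L_0<rG_0$. Scale so that $\sum_q|w(q)|=1$. Let $\xi>0$ be small, put $\zeta=\xi/(2d)$, and take a unique game with $\eta\le\zeta$.

*Construction.* Let $\Omega_s$ be the support of $\mu_s$. Create a keyword $(s,u',z)$ for each keyword $s$ of $I_0$, right vertex $u'$, and $z\in\Omega_s^R$. For each query $q$ of $I_0$, consider the following experiment.

1. Choose a left vertex $u$ with probability proportional to its degree. For each $s\in D(q)$, independently choose an edge $e_s=(u,u_s)$.
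2. Draw $R$ independent samples from $\mu_q$. They form strings $z^s\in\Omega_s^R$ for $s\in D(q)$.
3. Resample each entry of each $z^s$ from $\mu_s$ with probability $\zeta$.

Each outcome gives a query with price $c(q)$ and keywords $(s,u_s,z^s\circ\pi_{e_s})$, where $(z\circ\pi)_i=z_{\pi(i)}$. Its weight is $w(q)$ times the probability of the outcome. The finitely many real constants involved can be replaced by rationals with negligible error.

Realize negative weights with value $0$ per click, and positive weights with value $(1+1/\xi)$ times the price. Then every bid has $V=(1+\xi)G$ and $C=L+\xi G$.

*Completeness.* Given a labeling $\ell$ that satisfies a $1-\eta$ fraction of the edges, bid $z_{\ell(u')}$ on $(s,u',z)$. Except with probability $d(\eta+\zeta)\le\xi$, the bids seen in the experiment are the $\ell(u)$-th sample from $\mu_q$. So the gain and loss are within $\xi$ of $G_0$ and $L_0$. For small $\xi$ this bid has $C\le rV$. Hence $U_r\ge G_0-L_0-2\xi$.

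*Soundness.* Fix any bid. Let $f_{s,u'}(z)\in\mathbb R^A$ be the indicator vector of the amount bid on $(s,u',z)$. For a left vertex $u$, put $f_{s,u}(z)=\mathbb E_{e=(u,u')}f_{s,u'}(z\circ\pi_e)$.

Given one vector in $\mathbb R^A$ for each $s\in D(q)$, project each to the nearest probability vector and draw bids independently from the results. Let $\Psi_q$ be the probability that $q$ is won. This is a Lipschitz function, and the profit of the fixed bid is
$$\mathbb E_u\sum_qw(q)\;\mathbb E_{z\sim\mu_q^R}\,\Psi_q\big((Tf_{s,u}(z^s))_{s\in D(q)}\big).\tag{4}$$

For a vertex $x$, let $N_i(x)$ be the sum of $\mathrm{Inf}_i$ over all components of all the functions $Tf_{s,x}$. The standard bound on noisy influences gives $\sum_iN_i(x)\le K$, where $K=|S||A|/\zeta$ and $S,A$ refer to $I_0$. Take $\tau$ from the invariance principle, small enough for every $q$. Call $u$ *influential* if $N_i(u)>\tau$ for some $i$.

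Suppose $u$ is not influential. Take independent standard Gaussian vectors $g_1,\dots,g_R$. In the expansion of $Tf_{s,u}$, replace each mean-zero function $\phi(z_i^s)$ by $\langle g_i,J_s\phi\rangle$. By (1), this one substitution has the right covariances for all queries at once. Projecting and sampling now gives a random bid for $I_0$, whose expected profit is at most $U_0$. So the sum over $q$ in (4) is at most $U_0+\xi$.

If (4) exceeds $U_0+2\xi$, then $u$ is therefore influential with probability at least $\xi$. Label each influential $u$ by some $i$ with $N_i(u)>\tau$. By convexity, $N_i(u)\le\mathbb E_eN_{\pi_e^{-1}(i)}(u')$. So $N_{\pi_e^{-1}(i)}(u')\ge\tau/2$ for at least a $\tau/(2K)$ fraction of the edges at $u$.

Label each $u'$ at random among its at most $2K/\tau$ coordinates $j$ with $N_j(u')\ge\tau/2$. In expectation this satisfies at least a $\xi\tau^2/(4K^2)$ fraction of the edges. Choose $\eta$ below this number, which does not depend on $R$. Then games of value at most $\eta$ give $U^*\le U_0+2\xi$.

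By (3), for small $\xi$ a bid with profit $(\rho_d(r)+\varepsilon)U_r$ distinguishes the two cases. ∎

### 3.1 An Optimal Approximation

Call a pair $(\alpha,\beta)$ with $0\le\alpha\le\beta$ *admissible* if $U^*\ge\alpha G(\mu)-\beta L(\mu)$ for all instances and pseudo-bids. The function $(\alpha-\beta x)/(1-x)$ is nonincreasing on $[0,1)$. Hence
$$\alpha G-\beta L\ \ge\ \frac{\alpha-\beta r}{1-r}\,(G-L)\qquad\text{whenever }0\le L\le rG.\tag{5}$$

**Lemma 3.2.** *Some admissible pair has $\alpha\le1$, $\beta\le1/r$ and $(\alpha-\beta r)/(1-r)\ge\rho_d(r)$.*

*Proof.* For $x\ge0$, let $\psi(x)$ be the infimum of $U^*$ over instances and pseudo-bids with $G(\mu)=1$ and $L(\mu)\le x$. This function is nonincreasing and takes values in $[0,1]$. It is convex, because we can scale weights and take disjoint unions. By (2), $\psi(r)\ge(1-r)\rho_d(r)$.

Let $\alpha-\beta x$ be a supporting line of $\psi$ at $r$. By scaling, $U^*\ge\alpha G(\mu)-\beta L(\mu)$ always holds. Also $\beta\ge0$ and $\beta r\le\alpha\le\psi(0)\le1$. Finally, one keyword with two equally priced queries of weights $1$ and $-1$ shows that $\alpha\le\beta$. ∎

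Fix this pair for the analysis. The algorithm does not need to know it. We will use two operations on pseudo-bids.

*Relabeling.* Each keyword may independently replace its bid by a random function of that bid. To preserve (1), let $K_sf$ be the conditional expectation of $f(\text{new bid})$ given the old bid. Map $f$ to $J_sK_sf$ plus a vector in a new orthogonal subspace reserved for $s$. These extra vectors realize the positive semidefinite form $\mathbb E[K_s(ff')-K_sf\,K_sf']$.

*Amplification.* All local distributions may be replaced by the coordinatewise maximum of $k$ independent samples. The Gram matrix of the vectors $J_s\mathbf 1[b(s)\le a]$ is raised entrywise to the power $k$, so it stays positive semidefinite. Each $y_q$ becomes $1-(1-y_q)^k$.

**Prices that depend on the keyword.** In a *level instance*, bids lie in $\{0,\dots,m\}$, and query $q$ has a threshold $j(q,s)\in[m]$ for each of its at most $d$ keywords $s$. It is won if $b(s)\ge j(q,s)$ for some such $s$. Pseudo-bids are defined as before.

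Level instances are more general than ordinary ones. For example, two queries with thresholds $(1,2)$ and $(2,1)$ on the same two keywords cannot be described by one price each. Nevertheless, admissible pairs remain valid for them.

**Lemma 3.3.** *For every pseudo-bid of a level instance, there is a random bid that wins each query $q$ with probability in $[\alpha y_q,\beta y_q]$.*

*Proof.* We first prove this for ordinary instances. If it fails, a hyperplane strictly separates the box $\prod_q[\alpha y_q,\beta y_q]$ from the convex hull of the indicator vectors of winning sets. Its normal is a weight vector with $U^*<\alpha G(\mu)-\beta L(\mu)$, which contradicts admissibility.

*An infinite ordinary instance.* Now take a level instance. Let $P$ be the set of positive rationals. Create a keyword $(s,Z)$ for each $s\in S$ and each set $Z=\{z_1<\dots<z_m\}\subset P$. Put $z_0=0$, and call $(z_{j-1},z_j)$ the $j$-th *gap* of $Z$.

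A *copy* of $q$ is an ordinary query with a price $c\in P$ and keywords $(s,Z_s)$, $s\in D(q)$, such that $c$ lies in gap $j(q,s)$ of $Z_s$ for each $s$. Let $(s,Z)$ bid $z_a$ when $s$ bids level $a$, and give it the vectors of $s$. On any finite set of copies this defines a pseudo-bid, in which each copy of $q$ is won with probability $y_q$.

Consider arrays $Y(s,Z,c)\in\{0,1\}$ that are nonincreasing in $c\in P$. We read $Y(s,Z,c)=1$ as "$(s,Z)$ bids at least $c$". Let $\mathcal K$ be the set of laws of such arrays under which every copy of every $q$ is won with probability in $[\alpha y_q,\beta y_q]$. This set is compact in the weak topology. Any finitely many of its constraints can be met, by the first paragraph, so it is nonempty.

*An invariant law.* Pestov [16] deduced the following from Ramsey's theorem. Every continuous action of the group of order automorphisms of the rationals on a nonempty compact Hausdorff space has a fixed point. Here the group has the topology of pointwise convergence on the discrete set of rationals.

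The order $P$ is isomorphic to the rationals. Its automorphisms permute the copies of each query, so they act on $\mathcal K$. The action is continuous, because a cylinder event involves only finitely many rationals. We may therefore fix an invariant law in $\mathcal K$.

If $c<c'$ lie in the same gap of $Z$, then $Y(s,Z,c)\ge Y(s,Z,c')$, and by invariance the two have the same mean. So they are equal almost surely. Let $X(s,Z)\in\{0,\dots,m\}$ be the number of gaps on which $Y(s,Z,\cdot)=1$. A copy of $q$ is won exactly when $X(s,Z_s)\ge j(q,s)$ for some $s\in D(q)$.

*The interleaving does not matter.* For pairwise disjoint sets $(Z_s)_{s\in S}$, consider the law of $(X(s,Z_s))_{s\in S}$. By invariance it depends only on how the sets interleave. We show that it does not depend on this either, using the exchange of limits in Hilbert space (stability in the sense of Krivine and Maurey [12]).

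It suffices to swap two adjacent points $z\in Z_s$ and $z'\in Z_{s'}$ with $s\ne s'$. Take an open interval that contains these two points and no other point of any of the sets. Choose $p_1<p_2<\cdots$ in it, and fix a target level for every keyword. Let $F_i$ indicate that $s$ has its target level when $z$ is replaced by $p_i$. Let $F_j'$ indicate that all the other keywords have their target levels when $z'$ is replaced by $p_j$.

Then $\mathbb E[F_iF_j']$ takes one value $a$ for all $i<j$ and one value $a'$ for all $i>j$. These are the probabilities of the target under the two interleavings. Pass to a subsequence along which $F_i\to F$ and $F_i'\to F'$ weakly in $L^2$. Letting first $j$ and then $i$ tend to infinity gives $\mathbb E[FF']=a$. The other order gives $\mathbb E[FF']=a'$. So $a=a'$.

Take this common law as the random bid. Every query has a copy whose sets are pairwise disjoint, so it is won with the required probability. ∎

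**Rounding with additive error.** The next step combines Lemma 3.3 with the idea of Raghavendra and Steurer [18] of merging variables whose projected vectors are close.

**Lemma 3.4.** *Fix $\eta>0$. Given a pseudo-bid of an ordinary instance, one can list in polynomial time a set of bids with two properties. No listed bid wins a query with $y_q=0$. Some distribution on the list wins each query $q$ with probability in $[\alpha y_q-\eta,\ \beta y_q+\eta]$.*

*Proof.* Take an integer $m\ge\max\{2,(4d+2)/(r\eta)\}$.

*Levels.* For each $s$, divide $(0,1]$ into consecutive half-open intervals whose lengths are the masses of the atoms of $\mu_s$, in increasing order of the atoms. Relabel a bid by choosing a uniform point $x$ in its interval and taking the level $\lceil mx\rceil$. This level is uniform on $[m]$. Let $p_{s,a}$ be the atom whose interval contains $a/m$, and let $p_{s,0}=0$.

Set $j(q,s)=\min\{a:p_{s,a}\ge c(q)\}$, and delete $s$ from $D(q)$ if there is no such $a$. This defines a level instance. An assignment of levels $a(s)$ wins the same queries as the bid $s\mapsto p_{s,a(s)}$. A query with $y_q=0$ has no keywords left. For each keyword, only one level can contain both winning and losing bids for $q$. So $y_q$ has changed by at most $d/m$.

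Next, resample each level uniformly with probability $1/m$. This changes $y_q$ by at most another $d/m$. Each $\mu_q$ now has density at least $m^{-d}$ with respect to the uniform distribution on $[m]^{D(q)}$.

*Types.* Let $\chi_1,\dots,\chi_{m-1}$ be an orthonormal basis of the mean-zero functions on $[m]$. Note that $|\chi_i|\le\sqrt m$. Each keyword has an orthonormal frame $(J_s\chi_i)_{i<m}$.

Apply a random matrix $\Pi$ with $N$ independent rows, each consisting of four-wise independent uniform signs times $N^{-1/2}$, as in [1]. The inner product of two unit vectors is preserved in expectation, with variance at most $3/N$. Fix a finite net of the orthonormal $(m-1)$-frames of $\mathbb R^N$. The *type* of $s$ is the member of the net nearest to its projected frame.

Call $q$ *good* if passing to types changes each inner product between frame vectors of its keywords by at most $\delta=m^{-d-3}/(2d^2)$. A nearly orthonormal frame is close to an orthonormal one, uniformly in $N$. So by Chebyshev's inequality, a large constant $N$ and a fine enough net make each query good with probability at least $1-\eta/2$.

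*Merging.* Fix $\Pi$, and form the level instance whose keywords are the types and whose queries are the good queries. For a good $q$, let $\Delta^{ss'}_{ij}$ be the change in $\langle J_s\chi_i,J_{s'}\chi_j\rangle$. Add to the density of $\mu_q$ the function
$$\sum_{\{s,s'\}\subseteq D(q),\ s\neq s'}\ \sum_{i,j}\Delta^{ss'}_{ij}\,\chi_i(a_s)\chi_j(a_{s'}).$$
Its absolute value is at most $d^2m^3\delta<m^{-d}$. The new density is therefore positive, it has uniform marginals, and its correlations are exactly the inner products of the types. Positivity also shows that the keywords of $q$ have distinct types, since equal types would force $\chi_1(a_s)=\chi_1(a_{s'})$ almost surely.

For each type, send $\chi_i$ to the $i$-th vector of its frame, and send $1$ to a common unit vector orthogonal to $\mathbb R^N$. This gives a pseudo-bid of the merged instance. Its winning probabilities are within $(2d+1)/m\le r\eta/2$ of the original $y_q$.

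By Lemma 3.3 and $\beta\le1/r$, some random map from types to levels wins each good $q$ with probability in $[\alpha y_q-\eta/2,\ \beta y_q+\eta/2]$. Averaging over $\Pi$ adds an error of at most $\eta/2$.

The list contains the bid obtained from every $\Pi$ and every map from types to levels. The sample space of $\Pi$ has polynomial size, and the number of maps is constant. ∎

**Removing the additive error.** The algorithm uses a large integer constant $h$. Put $M=h^2$ and $\eta=2^{-M}/h$. The number $I$ of scales is polynomial in the input length and is chosen below.

**Algorithm ScaleBid**

1. Find a pseudo-bid $\mu$ that maximizes $G(\mu)-L(\mu)$ subject to $L(\mu)\le rG(\mu)$. Let $x_{s,p}=\Pr_{\mu_s}[b(s)\ge p]$.
2. For each $i=1,\dots,I$, starting from $\mu$:
   - cap the bid of each keyword $s$ at the largest $p\in A$ with $x_{s,p}\ge2^{-i}$;
   - amplify with $k_i=\max\{1,2^{i-M}\}$ samples;
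   - compute the list of Lemma 3.4 for the resulting pseudo-bid.
3. Return the most profitable bid among the zero bid and all the listed bids.

As usual, we describe the computation over the reals. Polynomially many bits suffice: a positive $U_r$ is at least $2^{-\mathrm{poly}}$, powers are computed by repeated squaring, and the frames are needed only to constant accuracy.

**Theorem 3.5.** *For every fixed $d\ge2$, rational $r\in(0,1)$ and $\varepsilon>0$, Algorithm ScaleBid with a large enough constant $h$ runs in deterministic polynomial time and returns a bid with profit at least $(\rho_d(r)-\varepsilon)U_r$. In particular, it is a $(\rho_d(r)-\varepsilon)$-approximation of $U^*$ whenever some optimal bid costs at most $r$ times its value.*

*Proof.* We may assume $U_r>0$ and $\varepsilon<\rho_d(r)$. The bid that defines $U_r$ is feasible in step 1, so $G(\mu)-L(\mu)\ge U_r$.

We exhibit a good distribution on the candidates. With probability $1/((M+1)k_i)$, draw from the distribution of Lemma 3.4 at scale $i$. These probabilities sum to at most one. With the remaining probability, use the zero bid.

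Fix a query $q$ with $y_q>0$; the other queries are never won. Define $\ell\ge0$ by $2^{-\ell}=\max_{s\in D(q)}x_{s,c(q)}$, so that $2^{-\ell}\le y_q\le d2^{-\ell}$. Let $y'$ be the winning probability of $q$ after capping at scale $i$. Then $y'=0$ for $i<\ell$, and always $y_q-d2^{-i}\le y'\le y_q$. For $i\ge\ell$ we also have
$$\eta/k_i\le\eta\,2^{M-i}\le y_q/h.\tag{6}$$

*Upper bound.* Scales $i<\ell$ never win $q$. There are at most $M+1$ scales in $[\ell,\ell+M]$. At each of them the amplified probability is at most $k_iy_q$, so by (6) each contributes at most $(\beta+1/h)y_q/(M+1)$. The scales above $\ell+M$ are used with total probability at most $2\cdot2^{-\ell}/(M+1)$. Hence
$$\Pr[q\text{ is won}]\le\Big(\beta+\frac1h+\frac2{M+1}\Big)y_q.$$

*Lower bound.* Suppose $\ell\le I-M$. There are at least $M-2h$ scales in $[\ell+h,\ell+M-h]$. At each of them, $y'\ge(1-d2^{-h})y_q$ and $(k_i-1)y'\le d2^{-h}$. Therefore
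$$1-(1-y')^{k_i}\ge k_iy'\big(1-(k_i-1)y'\big)\ge(1-d2^{-h})^2k_iy_q.$$
Using (6) again,
$$\Pr[q\text{ is won}]\ge\frac{M-2h}{M+1}\Big(\alpha(1-d2^{-h})^2-\frac1h\Big)y_q.$$

Let $\gamma=\varepsilon(1-r)/3$. For large $h$, the upper bound is at most $(\beta+\gamma)y_q$ and the lower bound is at least $(\alpha-\gamma)y_q$. Queries with $\ell>I-M$ contribute at most $d2^{M-I}\sum_q|w(q)|$ to $G(\mu)$. Since $G(\mu)\ge U_r\ge2^{-\mathrm{poly}}$, a polynomial $I$ makes this at most $\gamma G(\mu)$.

The expected profit is thus at least $\alpha G(\mu)-\beta L(\mu)-3\gamma G(\mu)$. We have $(1-r)G(\mu)\le G(\mu)-L(\mu)$. So by (5) and Lemma 3.2, the expected profit is at least $(\rho_d(r)-\varepsilon)(G(\mu)-L(\mu))$. The best candidate does at least as well. ∎

**Computing the ratio.** The proof uses the conclusion of Lemma 3.3 only for level instances whose numbers of keywords and levels are bounded in terms of $d,r,\varepsilon$. Among queries with the same keywords and thresholds, only the largest and smallest $y_q$ matter. So this restricted conclusion is a first-order condition on $(\alpha,\beta)$ over the reals.

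By quantifier elimination, we can compute the supremum of $(\alpha-\beta r)/(1-r)$ subject to this condition, $0\le\alpha\le\beta\le1/r$ and $\alpha\le1$. The supremum is at least $\rho_d(r)$ by Lemmas 3.2 and 3.3. It is at most $\rho_d(r)+\varepsilon$, because the rounding applies to every pseudo-bid in (2).

## 4. Bounds on the Approximation Factor

By (5), every admissible pair gives $\rho_d(r)\ge(\alpha-\beta r)/(1-r)$. We exhibit two pairs. The first comes from the familiar randomized form of threshold rounding for set cover [6]. The second thresholds a Gaussian projection, as in algorithms for vertex expansion [19].

**Lemma 4.1.** *The pair $(1,d)$ is admissible. For all sufficiently large $d$, so is $(1-9\omega,\ d/4)$, where $\omega=(2\ln d)^{-1/3}$.*

*Proof.* Given scores $\sigma_{s,p}\ge0$ and a threshold $\theta>0$, let $s$ bid the largest price $p$ with $\sigma_{s,p}\ge\theta$, or zero if there is none. Then $q$ is won exactly when $\sigma_q\ge\theta$, where
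$$\sigma_q=\max\{\sigma_{s,p}:s\in D(q),\ p\ge c(q)\}.$$

For the first pair, take $\sigma_{s,p}=d\,x_{s,p}$ and $\theta$ uniform on $(0,1]$. Since $y_q\le\sigma_q\le dy_q$, the winning probability lies in $[y_q,dy_q]$.

For the second pair, let $\lambda=\sqrt{2\ln d}$, so that $\omega=\lambda^{-2/3}$. Draw a standard Gaussian vector $g$, and put
$$W_{s,p}=\langle g,J_s\mathbf 1[b(s)\ge p]\rangle,\qquad\sigma_{s,p}=d\max\{\omega x_{s,p},\ (W_{s,p})_+^2/\lambda^2\}.$$
Take $\theta$ uniform on $(0,1+5\omega]$. A query with $y_q=0$ is never won. For a query with $y=y_q>0$, it suffices to prove
$$\mathbb E\,\sigma_q\le(1+5\omega)\,dy/4\qquad\text{and}\qquad\mathbb E\min\{y,\sigma_q\}\ge(1-4\omega)y.\tag{7}$$
By (1), for $s\in D(q)$ we may write $W_{s,p}=W(\{b(s)\ge p\})$. Here $W$ is the centered Gaussian process on events with $\mathbb E[W(O)W(O')]=\mu_q(O\cap O')$. Let $O_s=\{b(s)\ge c(q)\}$ and $O=\bigcup_sO_s$, so that $\mu_q(O)=y$.

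*First inequality.* Let $H_s=\max_{p\ge c(q)}(W_{s,p})_+$ and $H=\max_sH_s$. For fixed $s$, the events $\{b(s)\ge p\}$ with $p\ge c(q)$ form a chain inside $O$. Along this chain, $W$ is a Brownian motion $B$ sampled at times in $[0,y]$.

So $2H_s-W(O)$ is stochastically dominated by $\sqrt y\,(2\sup_{t\le1}B_t-B_1)$. By the reflection principle, the variable in parentheses has density $\sqrt{2/\pi}\,x^2e^{-x^2/2}$ on $x>0$. Its moment generating function at $\lambda$ is therefore at most $2(1+\lambda^2)e^{\lambda^2/2}$. Since $\mathbb E\,W(O)=0$, Jensen's inequality gives
$$2\,\mathbb EH\le\frac{\sqrt y}{\lambda}\ln\!\big(2d(1+\lambda^2)e^{\lambda^2/2}\big)=\sqrt y\,\lambda\,(1+o(\omega)).$$
The Gaussian Poincaré inequality gives $\mathrm{Var}\,H\le y$. Hence
$$\mathbb E\sigma_q\le\omega dy+d\,\mathbb EH^2/\lambda^2\le(1+4\omega+o(\omega))\,dy/4.$$

*Second inequality.* If some $\mu_q(O_s)\ge y/(\omega d)$, then $\sigma_q\ge y$ always. Otherwise, let $\Delta=(1-\omega)y/d$, and scan $D(q)$ in nonincreasing order of $\mu_q(O_s)$. Keep $s$ if $\mu_q(O_s\setminus O_{s'})\ge\Delta$ for every $s'$ kept earlier. Let $D'$ be the set of kept keywords.

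Each discarded event adds less than $\Delta$ to the union of the kept ones; this is a case of Hunter's bound [7]. So $y\le|D'|\,y/(\omega d)+d\Delta$, which gives $|D'|\ge\omega^2d$. By the scanning order, any two kept events have symmetric difference of probability at least $2\Delta$.

By the Sudakov–Fernique inequality, $\mathbb E\max_{s\in D'}W(O_s)$ is at least $\sqrt\Delta$ times the expected maximum of $|D'|$ independent standard Gaussians. That expected maximum is $\sqrt{2\ln|D'|}-o(1)\ge\lambda-1$.

Put $X=\lambda^{-1}\sqrt{d/y}\,\max_{s\in D'}W(O_s)$. For large $d$,
$$\mathbb EX\ge\sqrt{1-\omega}\,(1-1/\lambda)\ge1-\omega,\qquad\mathrm{Var}\,X\le\frac1{\omega\lambda^2}=\omega^2,$$
where the variance bound is again Poincaré's. Thus $\mathbb E(1-X)_+\le2\omega$. Finally, $\sigma_q\ge yX_+^2$ and $\min\{1,X_+^2\}\ge1-2(1-X)_+$. This proves (7). ∎

For upper bounds, put $\kappa_2=5/4$, and $\kappa_d=\lfloor(d+1)^2/4\rfloor/d$ for $d\ge3$. The example for $d\ge3$ uses two distributions with equal first and second moments. Such distributions are classical in bounds on the probability of a union [3], and moment matching is a standard source of hardness [2].

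**Lemma 4.2.** $\rho_d(r)\le(1-\kappa_dr)_+/(1-r)$.

*Proof.* Suppose that an instance has $U^*=0$ and a pseudo-bid with $G=\kappa L>0$. If $\kappa r\ge1$, then $\rho_d(r)=0$. Otherwise, scale so that $L=r$, and add an isolated query of weight $1-\kappa r$. This gives $\rho_d(r)\le(1-\kappa r)/(1-r)$. It remains to find such instances with $\kappa$ equal or arbitrarily close to $\kappa_d$. All prices will be $1$.

For $d\ge3$, take $d$ keywords and two queries of weights $1$ and $-1$, each matched by all the keywords. Clearly $U^*=0$. Let
$$k=\lceil d/2\rceil,\qquad p=\frac1{d+1-k},\qquad a=\frac{p(k-1)}{d-1},$$
and note that $\kappa_d=k(d+1-k)/d$. The local distributions are as follows.

- For the positive query, bid on all keywords with probability $a$, and otherwise on one uniformly random keyword.
- For the negative query, bid on a uniformly random set of $k$ keywords with probability $1/\kappa_d$, and otherwise on none.

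In both, each keyword has probability $p$ and each pair has probability $a$. So the same vectors satisfy (1) for both queries. We get $G=1$ and $L=1/\kappa_d$.

For $d=2$, take keywords $1,2,3$. Give weight $1$ to queries with keyword sets $\{1,2\}$ and $\{3\}$. Give weight $-1$ to queries with keyword sets $\{1,3\}$ and $\{2,3\}$. Whether or not keyword 3 carries a bid, the profit is at most zero.

Fix $\gamma\in(0,1/2)$. Let keywords 1 and 2 each bid with probability $x$, and never together. Let keyword 3 bid with probability $\gamma x$, and in each negative query only when its partner bids. The covariance matrix of the three bids is
$$x\begin{pmatrix}1&0&\gamma\\0&1&\gamma\\\gamma&\gamma&\gamma\end{pmatrix}-O(x^2).$$
It is positive definite for small $x$, so vectors satisfying (1) exist. Here $G=(2+\gamma)x$ and $L=2x$. Now let $\gamma\to1/2$. ∎

We have $\kappa_d\ge d/4$, and the bound of Lemma 4.2 vanishes for $r\ge4/d$. The two lemmas therefore give the following.

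**Theorem 4.3.** *For all $d\ge2$ and $r\in(0,1)$,*
$$\frac{(1-dr)_+}{1-r}\ \le\ \rho_d(r)\ \le\ \frac{(1-\kappa_dr)_+}{1-r}.$$
*In particular, $2/3\le\rho_2(1/4)\le11/12$. Moreover, uniformly in $r$,*
$$\big|\rho_d(r)-(1-dr/4)_+\big|=O\big((\log d)^{-1/3}\big).$$

The factor $(1-dr)/(1-r)$ needs no enumeration of types. It is achieved by trying all thresholds in the first rounding of Lemma 4.1.

For $d\ge3$, beating the upper bound by a constant is NP-hard even under the assumption of [4] that an optimal bid has $C\le rV$. Indeed, in that example $y_q=1$ for every positive query. So in the completeness case of Theorem 3.1, for small $\xi$, the optimum is at least $1-r$ times the total value of all queries. Every optimal bid then has $C=V-U^*\le rV$.

## 5. Concluding Remarks

When each query depends on a bounded number of keywords, one semidefinite program gives the best polynomial-time guarantee against $U_r$, for every $d$ and $r$. The constants in Algorithm ScaleBid are far too large for practical use, and a simple rounding that comes close to $\rho_2(r)$ would be valuable.

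Three questions remain open. The first is the value of $\rho_2(1/4)$ within $[2/3,11/12]$. The second is whether, for small $d$, a promise about the optimal bid allows a better factor than $\rho_d(r)$. The third is the optimal factor when exact and broad bids on a keyword exclude each other.
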